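\documentclass{amsart}
\usepackage{amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Hc}{\tilde{\mathsf H}_{\epsilon,K,t}}
\newcommand{\Cc}{\mathsf C_{\epsilon,K}}
\newcommand{\sP}{\mathsf P}
\newcommand{\p}{\mathsf p}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}

\title[Graph based covariances by heat kernel domination]
{Convergence of graph based Gaussian process covariances by heat kernel domination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The graph Laplacian based Gaussian process of Dunson, Wu and Wu builds its covariance from finitely many eigenpairs of a graph Laplacian. Their main theorem bounds the entrywise distance from this covariance to its population version when the inputs lie on a closed manifold. Its proof rests on a separate theory of uniform convergence of eigenvectors. We give a short, self-contained proof in which no eigenvector is compared with an eigenfunction. The maximum principle shows that the ambient Gaussian kernel dominates the heat kernel, up to a factor close to one. This inequality keeps the spectral gap open and bounds the covariance on the diagonal. The sampling error is then handled by Hoeffding's inequality in a Hilbert space. The same argument covers the Nystr\"om extension and improves the error from order $\epsilon^{1/2}$ to order $\epsilon^2$ in the bandwidth $\epsilon$.
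\end{abstract}

\maketitle

\section{Introduction}

Consider a regression model $y_i=f(x_i)+\eta_i$ whose inputs lie on an unknown $d$-dimensional submanifold $M$ of $\mathbb R^D$. A Gaussian process prior for $f$ should correlate points that are close along $M$. For this purpose, Dunson, Wu and Wu \cite{DWW} introduced the graph Laplacian based Gaussian process (GL-GP). Its covariance matrix $\Hc$ is a heat kernel at time $t$, truncated to $K$ eigenpairs of a graph Laplacian of bandwidth $\epsilon$. Their main theorem \cite[Theorem 2]{DWW} says that, with high probability, all entries of $\Hc$ are within $O(K^2\epsilon^{1/2})$ of a deterministic covariance function $\Cc$, defined in the same way from an integral operator $T$.

The difficulty is that $\epsilon$ tends to zero. The leading eigenvalues of $T$ then crowd together at $1$, so we need a lower bound for the gap at the cutoff $K$. Moreover, eigenvectors and eigenfunctions are normalized differently, which causes a relative error of order $\epsilon^2$. The obvious bound for $\Cc$ is of order $\epsilon^{-d}$, too large to turn this into a small absolute error. So we also need a bound for $\Cc$ that is uniform in $\epsilon$.

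The proof in \cite{DWW} imports from \cite{DWW21} the uniform convergence of each graph eigenvector to an eigenfunction of $T$, and of each eigenfunction of $T$ to one of the Laplace--Beltrami operator $\Delta$. It combines these with H\"ormander's eigenfunction bound and Weyl type eigenvalue bounds. The recent heat kernel approximation theorem of \cite{HHS} also builds on \cite{DWW21}. Uniform convergence of eigenvectors is proved on flat tori in \cite{WR}, and for compactly supported kernels in \cite{CGL}. The idea of comparing the Gaussian kernel with the heat kernel goes back at least to \cite{BN}. It gives convergence of eigenvalues, and of eigenvectors in mean square, in \cite{CW22,Wahl,BP}, and uniform approximation of the untruncated heat semigroup in \cite{CW26}. Closest to our approach is Wahl \cite{Wahl}, who treats uniform sampling by combining short-time expansions of the heat kernel with covariance operators in a reproducing kernel Hilbert space, a device found in \cite{RBD}.

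In this article, we obtain both of the required bounds from the one-sided inequality
\begin{equation}\label{eq:dom}
h_\sigma(x,y)\le e^{\kappa\sigma}(4\pi\sigma)^{-d/2}e^{-|x-y|^2/4\sigma},
\qquad \kappa=\tfrac14\max_M|\vec H|^2,
\end{equation}
where $h_\sigma$ is the heat kernel of $M$ and $\vec H$ is the trace of the second fundamental form. For minimal submanifolds this is the comparison theorem of Cheng, Li and Yau \cite{CLY}. The general case follows by completing a square, as in Huisken's monotonicity formula \cite{Huisken}, and we claim no novelty for it. Our contribution is to use \eqref{eq:dom} in place of heat kernel expansions and eigenfunction convergence. We then write both covariances through one function of two nearby operators on a common Hilbert space, and compare them as a whole.

No result of \cite{DWW,DWW21} and no spectral convergence theorem is used. Beyond textbook Riemannian geometry and spectral theory, we quote only Hoeffding's inequality in a Hilbert space. We allow repeated eigenvalues of $\Delta$, provided that the cutoff $K$ does not split one. This proviso is missing from the statement in \cite{DWW}, although the lemmas used there assume that all eigenvalues are simple. Remark \ref{rem:split} shows that the statement is false without it.

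\section{Graph based covariances on a submanifold}

\subsection{The graph Laplacian and its integral operator}

We work in the setting of \cite{DWW}, and write $N$ for the total number of labeled and unlabeled inputs.

\begin{assumption}\label{as}
$M\subset\mathbb R^D$ is a smooth, closed, connected, embedded submanifold of dimension $d$, with the induced metric and volume measure $dV$. The points $x_1,\dots,x_N$, $N\ge4$, are independent with law $d\sP=\p\,dV$, where $\p$ is smooth and $\p\ge\p_m>0$.
\end{assumption}

For $z$ in any Euclidean space, let $g_\sigma(z)=(4\pi\sigma)^{-d/2}e^{-|z|^2/4\sigma}$, and put $k(x,y)=g_{\epsilon^2}(x-y)$. Define
\begin{equation}\label{eq:T}
\begin{gathered}
q(x)=\int k(x,y)\,d\sP(y),\qquad
s(x)=\int\frac{k(x,y)}{q(y)}\,d\sP(y),\qquad
d\nu=\frac sq\,d\sP,\\
Tf(x)=\frac1{s(x)}\int\frac{k(x,y)}{q(y)}f(y)\,d\sP(y).
\end{gathered}
\end{equation}
A hat indicates that $\sP$ has been replaced throughout by the empirical measure $\hat\sP$. This defines $\hat q,\hat s,\hat\nu$ and $\hat T$.

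Constant factors in $k$ cancel in $T$, so $T$ is the operator $T_\epsilon$ of \cite{DWW}. On the sample, $\hat T$ is their transition matrix $A$, obtained by normalizing the rows of $k(x_i,x_j)/(\hat q(x_i)\hat q(x_j))$. The row sums, or degrees, are proportional to $\hat\nu(\{x_i\})$. The graph Laplacian is $L=(A-I)/\epsilon^2$.

Since the Gaussian kernel is positive semidefinite, there are a separable Hilbert space $\mathcal H$ and a continuous map $\Phi:M\to\mathcal H$ with $\langle\Phi(x),\Phi(y)\rangle=k(x,y)$. In particular, $\|\Phi(x)\|^2\le\epsilon^{-d}$. The operators
\[
S=\int\frac{\Phi\otimes\Phi}{qs}\,d\sP,\qquad
\hat S=\int\frac{\Phi\otimes\Phi}{\hat q\hat s}\,d\hat\sP
\]
both act on $\mathcal H$. They are related to $T$ and $\hat T$ by the following standard fact; compare \cite{RBD}.

\begin{proposition}\label{prop}
The operator $T$ is compact and self-adjoint on $L^2(\nu)$, with eigenvalues $1=\theta_0\ge\theta_1\ge\dots\ge0$. The operator $S$ has the same nonzero eigenvalues, with multiplicity. If $\psi_i$ are corresponding $L^2(\nu)$-orthonormal eigenfunctions of $T$, and $F:[0,1]\to\mathbb R$ vanishes near $0$, then
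\begin{equation}\label{eq:rep}
\langle\Phi(x),F(S)\Phi(y)\rangle
=s(x)s(y)\sum_i\theta_iF(\theta_i)\psi_i(x)\psi_i(y),\qquad x,y\in M.
\end{equation}
Here, for $\theta_i>0$, the function $\psi_i$ is defined at every point of $M$ by $\psi_i=\theta_i^{-1}T\psi_i$. The same statements hold with hats.
\end{proposition}

\begin{proof}
Define the Hilbert--Schmidt operator $J:\mathcal H\to L^2(\nu)$ by $Ja=\langle a,\Phi\rangle/s$. Then $J^*f=\int(f\Phi/q)\,d\sP$, so $T=JJ^*$ and $S=J^*J$. Eigenfunctions with $\theta_i>0$ are bounded and $T$ is an averaging operator, so $\theta_i\le1=\theta_0$. For $\theta_i>0$, the vectors $a_i=\theta_i^{-1/2}J^*\psi_i$ form an orthonormal eigenbasis of $S$ on $(\ker S)^\perp$. Finally, $\langle a_i,\Phi(x)\rangle=\theta_i^{-1/2}s(x)T\psi_i(x)=\theta_i^{1/2}s(x)\psi_i(x)$, which gives \eqref{eq:rep}.
\end{proof}

\subsection{The two covariances and the Nystr\"om extension}

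Let $\lambda_{i,\epsilon}=(1-\theta_i)/\epsilon^2$ and $\mu_i=(1-\hat\theta_i)/\epsilon^2$, so that the $\mu_i$ are the eigenvalues of $-L$. Let $B_\epsilon(x)$ be the ball in $\mathbb R^D$ of radius $\epsilon$ about $x$, let $N_j$ be the number of sample points in $B_\epsilon(x_j)$, and let $b_d$ be the volume of the unit ball of $\mathbb R^d$.

\begin{definition}[\cite{DWW}]\label{def}
Let $\phi_{i,\epsilon}$ be eigenfunctions of $T$ for the eigenvalues $\theta_i$, orthonormal in $L^2(M)=L^2(dV)$ within each eigenspace. Let $v_i$ be eigenvectors of $A$ for the eigenvalues $\hat\theta_i$, orthogonal in $L^2(\hat\nu)$ and scaled so that
\begin{equation}\label{eq:norm}
\sum_{j=1}^N\frac{b_d\epsilon^d}{N_j}\,v_i(x_j)^2=1.
\end{equation}
For $K\ge1$ and $t\ge0$, set
\[
\Cc(x,y,t)=\sum_{i=0}^{K-1}e^{-t\lambda_{i,\epsilon}}\phi_{i,\epsilon}(x)\phi_{i,\epsilon}(y),
\qquad
\Hc(x,y)=\sum_{i=0}^{K-1}e^{-t\mu_i}v_i(x)v_i(y).
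\]
\end{definition}

The orthogonality of the $v_i$ is automatic for distinct eigenvalues, and it is what \cite[Algorithm 1]{DWW} produces in general. We extend $v_i$ to $M$ by $v_i=\hat\theta_i^{-1}\hat Tv_i$. Thus $\Hc(x_i,x_j)$ is the GL-GP covariance matrix, and the values at other points are its Nystr\"om extension.

\section{Convergence of $\Hc$}

Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $-\Delta$. Let $\mathrm{II}$ be the second fundamental form of $M$, and put $r=\min\{1,\operatorname{inj}(M),1/\|\mathrm{II}\|_\infty\}$. The results of \cite{DWW} ask that $\epsilon$ be small enough. Our explicit form of this requirement is
\begin{equation}\label{eq:small}
e^{-|x-y|^2/4\epsilon^2}\le\epsilon^{d+4}
\quad\text{whenever }\dist_M(x,y)\ge r.
\end{equation}
By compactness, \eqref{eq:small} holds for all $\epsilon$ below a threshold that depends only on $M$. The following is the main theorem of \cite{DWW}, together with its Nystr\"om version \cite[Theorem 3]{DWW}.

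\begin{theorem}\label{main}
Under Assumption \ref{as}, let $K\ge1$ satisfy $\lambda_{K-1}<\lambda_K$, and put $\mathsf\Gamma_K=\min_{1\le i\le K}\dist(\lambda_i,\operatorname{spec}(-\Delta)\setminus\{\lambda_i\})$. Suppose that \eqref{eq:small} holds and
\begin{equation}\label{eq:range}
\Big(\frac{\log N}N\Big)^{\frac1{4d+13}}\le\epsilon\le
\mathcal K_1\min\left\{
\Big(\frac{\min(\mathsf\Gamma_K,1)}{\mathcal K_2+\lambda_K^{d/2+5}}\Big)^2,\
\frac1{(\mathcal K_3+\lambda_K^{(5d+7)/4})^2}\right\}.
\end{equation}
Then, with probability greater than $1-N^{-2}$, for all $0\le t\le\diam(M)$,
\[
\max_{x,y\in M}|\Hc(x,y)-\Cc(x,y,t)|\le\mathcal K_4K^2\epsilon^{1/2}.
\]
Here $\mathcal K_2=\mathcal K_3=2$, $\mathcal K_4=1+\diam(M)$, and $\mathcal K_1>0$ depends only on $d$, $r$, $\p_m$ and $\|\p\|_{C^2}$.
\end{theorem}

The proof gives a sharper estimate, in which only the gap at the cutoff appears. Put
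\[
\Lambda=1+\lambda_{K-1},\qquad
\gamma=\min\{1,\lambda_K-\lambda_{K-1}\},\qquad
\delta=\epsilon^{-d}\sqrt{\frac{\log N}N}.
\]

\begin{theorem}\label{sharp}
Under Assumption \ref{as}, there are $c,C>0$, depending only on $d$, $r$, $\p_m$ and $\|\p\|_{C^2}$, with the following property. Suppose that \eqref{eq:small} holds and
\begin{equation}\label{eq:hyp}
\epsilon^2\Lambda^2\le c\gamma,\qquad\delta\le c\gamma\epsilon^2.
\end{equation}
Then, with probability greater than $1-N^{-2}$, for all $t\ge0$,
\[
\max_{x,y\in M}|\Hc(x,y)-\Cc(x,y,t)|
\le C\epsilon^2\Lambda^{d/2}+C\sqrt K\,(t+\gamma^{-1})\,\epsilon^{-d-2}\delta.
\]
\end{theorem}

Both theorems are proved in Appendix \ref{appB}, using the estimates for $T$ in Appendix \ref{appA}. For fixed $K$ and $t$, the error is $O(\epsilon^2)$ whenever $\epsilon$ is small and $\epsilon\ge(\log N/N)^{1/(4d+8)}$. At the lower endpoint this is the rate $(\log N/N)^{1/(2d+4)}$, compared with the exponent $1/(2d+6)$ in \cite[Corollary 1]{DWW}.

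\begin{remark}\label{rem:split}
The condition $\lambda_{K-1}<\lambda_K$ cannot be dropped, whatever the constants. Take the unit circle with uniform density, parametrized by angle, and $K=2$. Then $\phi_{1,\epsilon}(x)=\pi^{-1/2}\cos(x-\alpha)$ is admissible for every $\alpha$, so $\mathsf C_{\epsilon,2}$ is not uniquely defined. No fixed choice of $\alpha$ works. Rotating the sample changes neither its law nor the covariance matrix, so a bound for $\alpha$ would also hold for $\alpha+\pi/2$. At $(x_1,x_1)$ the two covariance functions differ by $\pi^{-1}e^{-t\lambda_{1,\epsilon}}|\cos2(x_1-\alpha)|$, which does not tend to zero in probability as $\epsilon\to0$.

If $K$ splits an eigenvalue, \eqref{eq:range} still gives the conclusion for the cutoffs at either end of that eigenvalue. Indeed, the deduction from Theorem \ref{sharp} uses only $\Lambda\le1+\lambda_K$ and $\gamma\ge\min(\mathsf\Gamma_K,1)$.
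\end{remark}

\begin{remark}
The order $\epsilon^2$ cannot be improved. On the same circle with $K=1$, we have $\mathsf C_{\epsilon,1}=1/(2\pi)$. As $N\to\infty$, the constant $\tilde{\mathsf H}_{\epsilon,1,t}=(\sum_j2\epsilon/N_j)^{-1}$ tends to $\arcsin(\epsilon/2)/(\pi\epsilon)=(1+\epsilon^2/24+\cdots)/(2\pi)$.
\end{remark}

\section{Discussion}

The GL-GP covariance is a function of an operator, up to normalization, and its convergence can be proved at that level. The Laplace--Beltrami operator is needed only to locate one spectral gap and to bound one diagonal. A one-sided comparison of kernels is enough for the hard part of each task. This is also why no derivative of the curvature enters the constants.

The argument has two limitations. First, Hoeffding's inequality ignores the small variance of a localized kernel, so we do not expect the condition on $N$ in \eqref{eq:hyp} to be optimal. Second, the Gaussian form of the kernel is used in \eqref{eq:dom}, and its positive semidefiniteness in Proposition \ref{prop}. Other kernels would need a substitute for these steps.

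\appendix

\section{Estimates for the integral operator}\label{appA}

Write $u=\epsilon^2$. The constants $C$ and those implied by $O(\cdot)$ depend only on $d$, $r$, $\p_m$ and $\|\p\|_{C^2}$. Note that $\operatorname{vol}(M)\le1/\p_m$. Until Theorem \ref{sharp} is proved, we assume \eqref{eq:small} and \eqref{eq:hyp} with $c$ sufficiently small. In particular, $u\le u\Lambda\le c$ and $\delta\le u$.

We begin with the usual computation in normal coordinates; compare \cite{CL}.

\begin{lemma}\label{local}
Uniformly in $x\in M$, each of
\[
\frac{q(x)}{\p(x)},\qquad s(x),\qquad\frac{d\nu}{dV}(x),\qquad
\frac{\sP(B_\epsilon(x))}{b_d\epsilon^d\,\p(x)}
\]
equals $1+O(u)$.
\end{lemma}

\begin{proof}
Let $y=\exp_xw$ with $|w|<r$. A unit speed geodesic $\zeta$ has $|\zeta''|\le1/r$ in $\mathbb R^D$, so $\langle\zeta'(a),\zeta'(b)\rangle\ge1-(a-b)^2/(2r^2)$. Integration over $a,b\in[0,|w|]$ gives
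\begin{equation}\label{eq:chord}
|w|^2-\frac{|w|^4}{12r^2}\le|x-y|^2\le|w|^2.
\end{equation}
By the Gauss equation, sectional curvatures are at most $2/r^2$ in absolute value, so Rauch comparison gives $dV(y)=(1+O(|w|^2))\,dw$. The ratio of $k(x,y)\,dV(y)$ to $g_u(w)\,dw$ therefore differs from $1$ by at most $C(|w|^2+|w|^4/u)e^{|w|^2/48u}\le Cu\,e^{|w|^2/8u}$. That is,
\begin{equation}\label{eq:gauss}
k(x,y)\,dV(y)=\big(g_u(w)+O(u)g_{2u}(w)\big)\,dw,\qquad|w|<r.
\end{equation}
On the rest of $M$ we have $k\le u^2$ by \eqref{eq:small}, and also $\int_{|w|\ge r}g_u\,dw=O(u)$.

Now $\p(y)=\p(x)+\langle\nabla\p(x),w\rangle+O(|w|^2)$, and the linear term integrates to zero against radial functions. Hence $q=\p+O(u)$, and likewise $\int k(x,y)\,dV(y)=1+O(u)$. The claims for $s$ and $\nu$ follow from \eqref{eq:T}.

By \eqref{eq:small} and \eqref{eq:chord}, $B_\epsilon(x)\cap M$ lies between the geodesic balls about $x$ of radii $\epsilon$ and $\epsilon(1+Cu)$. Integrating the same expansions of $\p$ and $dV$ over these balls gives the last claim.
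\end{proof}

\begin{lemma}\label{dom}
Inequality \eqref{eq:dom} holds for all $\sigma>0$ and $x,y\in M$, and $\kappa\le d^2/(4r^2)$.
\end{lemma}

\begin{proof}
Fix $x$, let $f_\sigma(y)=g_\sigma(y-x)$, and split $z=y-x$ into parts $z^\top$ and $z^\perp$ tangent and normal to $M$ at $y$. On $M$ we have $\nabla|z|^2=2z^\top$ and $\Delta|z|^2=2d+2\langle\vec H,z^\perp\rangle$. Thus
\[
\frac{\partial_\sigma f_\sigma}{f_\sigma}=-\frac d{2\sigma}+\frac{|z|^2}{4\sigma^2},
\qquad
\frac{\Delta f_\sigma}{f_\sigma}=-\frac{d+\langle\vec H,z^\perp\rangle}{2\sigma}+\frac{|z^\top|^2}{4\sigma^2},
\]
and so
\[
\frac{(\partial_\sigma-\Delta)f_\sigma}{f_\sigma}
=\Big|\frac{z^\perp}{2\sigma}+\frac{\vec H}2\Big|^2-\frac{|\vec H|^2}4\ge-\kappa.
\]
Since the heat semigroup preserves positivity, $e^{\kappa a}(e^{(\sigma-a)\Delta}f_a)(y)$ is nondecreasing in $a\in(0,\sigma]$. By \eqref{eq:gauss} with $a$ in place of $u$, the measure $f_a\,dV$ tends weakly to the unit mass at $x$ as $a\to0$. The values at the two ends are therefore $h_\sigma(x,y)$ and $e^{\kappa\sigma}f_\sigma(y)$, which proves \eqref{eq:dom}. Finally, $|\vec H|\le d/r$.
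\end{proof}

The first consequence of Lemma \ref{dom} is the spectral gap. The companion upper bound uses the geodesic flow, as in \cite{BIK}.

\begin{lemma}\label{gap}
We have $\lambda_{K-1,\epsilon}\le\lambda_{K-1}+\gamma/6$ and $\lambda_{K,\epsilon}\ge\lambda_{K-1}+5\gamma/6$.
\end{lemma}

\begin{proof}
Let $\mathcal E(f)=\frac12\iint k(x,y)(f(x)-f(y))^2\,dV\,dV$. By \eqref{eq:T} and Lemma \ref{local},
\[
\langle f,(I-T)f\rangle_{L^2(\nu)}
=\frac12\iint\frac{k(x,y)}{q(x)q(y)}(f(x)-f(y))^2\,d\sP\,d\sP
=(1+O(u))\,\mathcal E(f),
\]
and $\|f\|_{L^2(\nu)}^2=(1+O(u))\|f\|_{L^2(M)}^2$. Since $k\ge e^{-\kappa u}h_u$,
\begin{equation}\label{eq:lower}
\mathcal E(f)\ge e^{-\kappa u}\langle f,(I-e^{u\Delta})f\rangle_{L^2(M)}.
\end{equation}

For smooth $f$ and $\zeta(a)=\exp_x(aw)$, we have $(f(\exp_xw)-f(x))^2\le\int_0^1\langle\nabla f,\zeta'(a)\rangle^2da$. By Liouville's theorem, the geodesic flow preserves $|w|$ and the measure $dw\,dV(x)$ on $TM$. Using \eqref{eq:gauss} for near pairs and $k\le u^2$ for the others, we obtain
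\begin{equation}\label{eq:upper}
\begin{aligned}
\mathcal E(f)
&\le\frac12\int_M\int_{T_xM}(g_u+Cu\,g_{2u})(w)\,\langle\nabla f(x),w\rangle^2\,dw\,dV(x)+Cu^2\|f\|_{L^2(M)}^2\\
&\le(u+Cu^2)\|\nabla f\|_{L^2(M)}^2+Cu^2\|f\|_{L^2(M)}^2.
\end{aligned}
\end{equation}
The min--max principle turns \eqref{eq:lower} and \eqref{eq:upper} into
\[
(1-Cu)\,\frac{1-e^{-u\lambda_i}}u\le\lambda_{i,\epsilon}\le\lambda_i+Cu(1+\lambda_i),\qquad i\ge0.
\]
Hence $\lambda_{K-1,\epsilon}\le\lambda_{K-1}+Cu\Lambda$. In the lower bound for $i=K$, replace $\lambda_K$ by $\lambda_{K-1}+\gamma\le\min(\lambda_K,\Lambda)$ and use $1-e^{-a}\ge a-a^2/2$. This gives $\lambda_{K,\epsilon}\ge\lambda_{K-1}+\gamma-Cu\Lambda^2$. Both claims now follow from $u\Lambda^2\le c\gamma$.
\end{proof}

The second consequence is the bound on the diagonal. Here we use \eqref{eq:dom} as a Doeblin type minorization of the Markov operator $T$.

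\begin{lemma}\label{diag}
With $\psi_i$ as in Proposition \ref{prop}, we have $B:=\max_{x\in M}\sum_{i<K}\psi_i(x)^2\le C\Lambda^{d/2}$.
\end{lemma}

\begin{proof}
By Lemmas \ref{local} and \ref{dom}, the kernel of $T$ with respect to $dV$ is at least $e^{-C_1u}h_u$, for a constant $C_1>0$. Choose an integer $\ell\ge1$ such that $\sigma=\ell u$ satisfies $\frac18\le\sigma(\Lambda+C_1)\le\frac14$. By iteration, $T^\ell\varphi\ge e^{-C_1\sigma}e^{\sigma\Delta}\varphi$ for all $\varphi\ge0$.

Let the maximum $B$ be attained at $z$, and put $f=\sum_{i<K}\psi_i(z)\psi_i$. Then $\|f\|_{L^2(\nu)}^2=B$, and $f\le B$ by the Cauchy--Schwarz inequality. For $i<K$, Lemma \ref{gap} gives $\theta_i^\ell\ge(1-u\Lambda)^\ell\ge1-\sigma\Lambda$, so $T^\ell f(z)\ge(1-\sigma\Lambda)B$. Take $\varphi=B-f$. Since $T$ and $e^{\sigma\Delta}$ fix constants,
\[
B-e^{\sigma\Delta}f(z)\le e^{C_1\sigma}\big(B-T^\ell f(z)\big)\le e^{C_1\sigma}\sigma\Lambda B\le B/2.
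\]
Jensen's inequality and a second use of Lemma \ref{dom} yield
\[
\frac{B^2}4\le\big(e^{\sigma\Delta}f(z)\big)^2
\le\int h_\sigma(z,y)f(y)^2\,dV(y)\le C\sigma^{-d/2}B\le C\Lambda^{d/2}B.\qedhere
\]
\end{proof}

\section{Proofs of Theorem \ref{main} and Theorem \ref{sharp}}\label{appB}

We use the following form of Hoeffding's inequality \cite[Theorem 3.5]{Pinelis}. If $\xi_1,\dots,\xi_n$ are i.i.d.\ in a separable Hilbert space and $\|\xi_i\|\le b$, then for $\rho>0$,
\begin{equation}\label{eq:hoeffding}
\mathbb P\Big(\Big\|\frac1n\sum_{i=1}^n\xi_i-\mathbb E\xi_1\Big\|\ge b\rho\Big)\le2e^{-n\rho^2/8}.
\end{equation}

\begin{lemma}\label{sample}
With probability greater than $1-N^{-2}$,
\[
\|\hat S-S\|\le C\delta,\qquad
\hat s=1+O(u)\ \text{ on }M,\qquad
\hat\nu(\{x_j\})=(1+O(u))\frac{b_d\epsilon^d}{N_j}\ \text{ for all }j.
\]
\end{lemma}

\begin{proof}
Take $\rho=8\sqrt{\log N/N}=8\epsilon^d\delta$. Apply \eqref{eq:hoeffding} to the sample values of $\Phi$, of $\Phi/q$, and of $\Phi\otimes\Phi/(qs)$ in the Hilbert--Schmidt norm. Their norms are at most $\epsilon^{-d/2}$, $C\epsilon^{-d/2}$ and $C\epsilon^{-d}$. For each $j$, apply it also, conditionally on $x_j$, to the indicator of $B_\epsilon(x_j)$ at the other $N-1$ points. The total probability of failure is at most $2(N+3)N^{-4}<N^{-2}$.

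Pairing the first two estimates with $\Phi(x)$ gives, for all $x\in M$,
\[
\hat q(x)=q(x)+O(\delta),\qquad
\int\frac{k(x,y)}{q(y)}\,d\hat\sP(y)=s(x)+O(\delta).
\]
Since $k>0$ and $q,s$ are bounded below, it follows that $\hat q=(1+O(\delta))q$ and $\hat s=(1+O(\delta))s=1+O(u)$.

The third estimate says that $S'=\int\Phi\otimes\Phi/(qs)\,d\hat\sP$ satisfies $\|S'-S\|\le C\delta$. Comparing the positive weights $1/(qs)$ and $1/(\hat q\hat s)$ gives $\langle a,S'a\rangle=(1+O(\delta))\langle a,\hat Sa\rangle$ for all $a\in\mathcal H$. As $\|\hat S\|=1$, we get $\|S'-\hat S\|\le C\delta$, and the first claim follows.

The remaining estimates and Lemma \ref{local} give
\[
N_j/N=\sP(B_\epsilon(x_j))+O(\epsilon^d\delta)=(1+O(u))\,b_d\epsilon^d\p(x_j).
\]
So $b_d\epsilon^d/N_j$ and $\hat\nu(\{x_j\})=\hat s(x_j)/(N\hat q(x_j))$ both equal $(1+O(u))/(N\p(x_j))$.
\end{proof}

The next lemma is a finite rank variant of the classical Lipschitz estimate in the Hilbert--Schmidt norm; see \cite{Kittaneh}.

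\begin{lemma}\label{lip}
Let $F$ be Lipschitz with constant $\beta$ on the union of the spectra of $S$ and $\hat S$. If $F(S)$ and $F(\hat S)$ have rank at most $K$, then $\|F(S)-F(\hat S)\|\le\sqrt{2K}\,\beta\,\|S-\hat S\|$.
\end{lemma}

\begin{proof}
Take orthonormal bases of $\mathcal H$ with $Sa_i=\alpha_ia_i$ and $\hat S\hat a_j=\hat\alpha_j\hat a_j$. Then
\[
|\langle a_i,(F(S)-F(\hat S))\hat a_j\rangle|
=|F(\alpha_i)-F(\hat\alpha_j)|\,|\langle a_i,\hat a_j\rangle|
\le\beta\,|\langle a_i,(S-\hat S)\hat a_j\rangle|.
\]
The matrix on the left vanishes outside the union of $K$ rows and $K$ columns. Each row or column on the right has $\ell^2$ norm at most $\beta\|S-\hat S\|$. Summing squares bounds the Hilbert--Schmidt norm, and hence the operator norm.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{sharp}}]
We work on the event of Lemma \ref{sample}, and put $\hat\theta_i=0$ for $i\ge N$. By the min--max principle, $|\hat\theta_i-\theta_i|\le\|\hat S-S\|\le C\delta\le u\gamma/6$ for all $i$. Put $\theta_*=1-u(\lambda_{K-1}+\gamma/3)\ge1/2$. By Lemma \ref{gap}, each of $S$ and $\hat S$ has exactly $K$ eigenvalues in $[\theta_*,1]$, and the rest of its spectrum is in $[0,\theta_*-u\gamma/3]$. Define
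\[
F(\theta)=\theta^{-1}e^{-t(1-\theta)/u}\ \text{ for }\theta\ge\theta_*,
\qquad F(\theta)=0\ \text{ for }\theta<\theta_*.
\]
On $[\theta_*,1]$ we have $0\le F\le2$ and $|F'|\le4+2t/u$. So on the union of the two intervals, $F$ is Lipschitz with constant $C(t+\gamma^{-1})/u$. Let
\[
G(x,y)=\langle\Phi(x),F(S)\Phi(y)\rangle,\qquad
\hat G(x,y)=\langle\Phi(x),F(\hat S)\Phi(y)\rangle.
\]
Lemma \ref{lip} and $\|\Phi\|^2\le\epsilon^{-d}$ give, on $M\times M$,
\begin{equation}\label{eq:one}
|G-\hat G|\le CR,\qquad R:=\sqrt K\,(t+\gamma^{-1})\,\epsilon^{-d-2}\delta.
\end{equation}

It remains to account for the normalizations. Since $\theta_{K-1}>\theta_K$, the sum defining $\Cc$ runs over whole eigenspaces, and does not depend on the $L^2(M)$-orthonormal basis chosen in each. We choose these bases to be orthogonal in $L^2(\nu)$ as well. Then \eqref{eq:rep} reads
\begin{align*}
G(x,y)&=\sum_{i<K}\frac{s(x)s(y)}{\|\phi_{i,\epsilon}\|_{L^2(\nu)}^2}\,
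e^{-t\lambda_{i,\epsilon}}\phi_{i,\epsilon}(x)\phi_{i,\epsilon}(y),\\
\hat G(x,y)&=\sum_{i<K}\frac{\hat s(x)\hat s(y)}{\|v_i\|_{L^2(\hat\nu)}^2}\,
e^{-t\mu_i}v_i(x)v_i(y).
\end{align*}
Every fraction here is $1+O(u)$, by Lemma \ref{local}, Lemma \ref{sample} and \eqref{eq:norm}. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:two}
|\Cc-G|\le Cu\max_xG(x,x),\qquad|\Hc-\hat G|\le Cu\max_x\hat G(x,x).
\end{equation}
By \eqref{eq:rep} and Lemma \ref{diag}, $G(x,x)\le C\Lambda^{d/2}$. By \eqref{eq:one}, $\hat G(x,x)\le C(\Lambda^{d/2}+R)$. Adding \eqref{eq:one} and \eqref{eq:two}, we obtain $|\Hc-\Cc|\le C(u\Lambda^{d/2}+R)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
We have $\Lambda\le1+\lambda_K$ and, since $\lambda_{K-1}<\lambda_K$, also $\gamma\ge\min(\mathsf\Gamma_K,1)$. For $\mathcal K_1\le1$, condition \eqref{eq:range} thus implies
\[
\epsilon\le\mathcal K_1,\qquad
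\Lambda^{d/2+5}\gamma^{-1}\le C\epsilon^{-1/2},\qquad
\delta\le\epsilon^{d+13/2}.
\]
Hence $\epsilon^2\Lambda^2/\gamma\le C\epsilon^{3/2}$ and $\delta/(\gamma\epsilon^2)\le C\epsilon^{d+4}$, so \eqref{eq:hyp} holds if $\mathcal K_1$ is small. Theorem \ref{sharp} bounds the error by
\[
C\epsilon^{3/2}+C\sqrt K\,(1+t)\,\epsilon^4
\le C\mathcal K_1\,(1+\diam(M))\,K^2\epsilon^{1/2}.
\]
Decreasing $\mathcal K_1$ so that $C\mathcal K_1\le1$ completes the proof.
\end{proof}

\end{document}
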